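# The Scaling Law of Lossless Step-Level Speculation

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding gains little from more hardware: a draft tree with $M$ nodes typically yields a speedup of order $\log M$. Lookahead Reasoning suggests that a draft only needs the right meaning, but it relies on a judge, changes the output distribution, and still has a bounded speedup. We determine what semantic drafts can achieve. The governing quantity is the *cut information* $B$: how much better the true past predicts the future than a drafted past does, at the worst step boundary. We give a judge-free algorithm that samples exactly from any autoregressive target. With at most $e^B$ drafts per boundary, it produces $n$ steps of $T$ tokens in $O((T+\log n)\log n)$ expected rounds and $\tilde O(nT)\,e^{O(B)}$ token evaluations. We also prove a lower bound that holds even with an ideal judge. Together they give a scaling law. If windows of $L$ steps have cut information $B(L)$, the optimal worst-case speedup $S$ solves $S e^{B(S)}=M^{\Theta(1)}$, up to a factor $\log^2 S$. For bounded $B$ it is $\tilde\Theta(Me^{-B})$, which is linear in the budget.

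## 1 Introduction

A reasoning model spends most of its latency writing a long chain of steps. Speculative decoding (SD) [2, 3] trades parallel compute for latency, but the chance that a guess survives decays exponentially with its length. With $M$ token evaluations per pass, even the best deterministic draft tree gains about $(\log M)/H$ tokens in the model of [4], where $H$ is the entropy per token.

Fu, Ge, Shao, Deng and Zhang [1] asked how to make the speedup keep growing with hardware. Their Lookahead Reasoning runs the target from several drafted prefixes at once and keeps the draft steps that a judge finds equivalent to the target's. This raises the ceiling but does not remove it. At step acceptance rate $\alpha$, the step-level speedup is at most $1/(1-\alpha)$. The output also contains the draft's text, so accuracy depends on the judge.

We start from a different use of the same computation. The target's continuations of drafted prefixes are proposals with known probabilities. We can discard the draft's text, join these continuations to each other, and correct the joins by rejection sampling. The draft then has one job: at each boundary separately, it must cover what the past implies about the future. Its errors enter through a *maximum* over boundaries, whereas a draft tree pays for their *sum*.

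The difficulty is to make many joins quickly. Joining from left to right takes one round per join. Joining along a binary tree takes few rounds, but rejection sampling loses a factor $e^B$ at each level, so the work becomes $n^{1+\Theta(B)}$. Our algorithm, Stitched Lookahead, avoids this loss. It learns which continuations will be in demand and matches whole populations of left and right halves.

Our contributions are as follows.

1. We give an exact sampler with polylogarithmic depth and near-linear work when the cut information is bounded (Theorem 1). It needs no judge and no Markov property, and no two contexts need be exactly equivalent.
2. We find the optimal rate $\tilde\Theta(Me^{-B})$ for bounded cut information. An ideal judge does not improve it in the worst case (Theorems 2 and 3).
3. We derive the scaling law for every growth rate of the cut information (Theorem 4).

| Cut information $B(L)$ | Optimal worst-case speedup |
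|---|---|
| $\Theta(L)$ | $\tilde\Theta(\log M)$ |
| $\Theta(L^\beta)$, $0<\beta<1$ | $\tilde\Theta((\log M)^{1/\beta})$ |
| $\kappa\log L+O(1)$ | $M^{\Theta(1/(1+\kappa))}$ |
| constant $B$ | $\tilde\Theta(Me^{-B})$ |

*Table 1. The tilde hides powers of $\log\log M$ in the first two rows and of $\log M$ in the last.*

## 2 Background

**Speculative Decoding.** The target $p$ has a finite vocabulary $V$. A *query* at a context $u$ returns the next-token distribution $p(\cdot\mid u)$. A *round* is a batch of simultaneous queries, and a *pass* is a round with at most $M$ queries. An algorithm with $R$ rounds and $Q$ queries therefore runs in at most $R+Q/M$ passes. Scoring a known string takes one round. As in [4], drafting and arithmetic are free.

An algorithm is *lossless* if its output has exactly the target's distribution. Ours run in cycles. A cycle is lossless if it commits a target sample cut off at a possibly randomized stopping time. Repeating such cycles gives a lossless algorithm.

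For a law $\nu$ on strings, $\nu(z)$ is the probability of the prefix $z$, and $\nu(z\mid y)=\nu(yz)/\nu(y)$. Logarithms are natural unless a base is shown.

**Step-Level Speculation.** As in the analysis of [1], all steps have the same length, here $T$ tokens. The case $T=1$ is token-level decoding. The *speedup* on $n$ steps is $nT$ divided by the expected number of passes.

A cycle starts from a committed context $x$ and looks at a window of $L$ steps, where $L\ge2$ is a power of two. The window has positions $1,\dots,LT$ and *cuts* $0,T,\dots,(L-1)T$. For a string $y$ placed in the window, $y_{a:r}$ denotes its tokens at positions $a+1,\dots,r$.

For each cut $b$, the drafter supplies a list $D_b$ of $W$ contexts, each consisting of $x$ followed by $b$ tokens. These may be the prefixes of $W$ draft traces. We never use the draft model's probabilities.

## 3 Method

We first define cut information and describe the algorithm. We then bound its cost and determine the best possible speedup under a concurrency budget.

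### 3.1 Stitched Lookahead: Lossless Step-Level Speculation

**Cut Information.** Let

$$\mu_b(z)=\frac1W\sum_{d\in D_b}p(z\mid d)$$

be the law of the target's continuation of a random draft at cut $b$. In particular, $\mu_0=p(\cdot\mid x)$. Let $X\sim p(\cdot\mid x)$ fill the window, independently of the drafts. Its cut information is

$$\mathcal I(X)=\max_{a<b<r}\ \log\frac{\mu_a(X_{a:r})}{\mu_a(X_{a:b})\,\mu_b(X_{b:r})}.\tag{1}$$

Here $a,b$ are cuts, $r$ is a position, and terms with zero numerator are omitted. Each term measures how much the true text before $b$ improves the prediction of the text after $b$, relative to the drafts at $b$. The definition concerns only the trajectory $X$, and it sees a draft only through its effect on the target's future behavior. Section 4 relates it to mutual information.

**Capped Laws.** The *dyadic intervals* are obtained by repeatedly halving the window, down to single steps. Let $J_a$ be the largest dyadic interval starting at cut $a$. The right half of a dyadic interval with midpoint $b$ is $J_b$.

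Fix an integer $C\ge1$. A string $y$ starting at cut $a$ *passes the test* if

$$\mu_e(y_{e:r})\le C\,\mu_e(y_{e:b})\,\mu_b(y_{b:r})\tag{2}$$

for all cuts $a\le e<b$ and all positions $r$ of $y$ in $J_e\cap J_b$.

Define a probability law $\lambda_a$ on strings filling $J_a$ as follows. Sample from $\mu_a$, and replace the first token at which the test fails, and all later tokens, by a new symbol $\bot$. By Lemma 1, every continuation law of $\lambda_a$ at a later cut $b$ is at most $C\lambda_b$ on $\bot$-free strings in $J_b$.

**Drawing from a Stock.** The routine $\mathrm{Draw}(\nu,\rho,\theta)$ of Lemma 2 turns a *stock* of independent samples of $\rho$ into an exact sample of $\nu$. It consumes stock strings one at a time and accepts each with probability $\theta$. Once the stock is scored, it needs no further queries unless the stock runs out or the output has a $\bot$-free prefix $z$ with $\theta\nu(z)>\rho(z)$. In those cases it finishes by sequential decoding, and we call the draw *slow*.

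**Pools and Threads.** Set

$$h=1+\log_2L,\qquad \epsilon=1/h,\qquad \Lambda=4\log(2LTC),\qquad K=\lceil6h^2C\Lambda\rceil.$$

Each cut $a$ has a *pool* $P_a$ of $K$ samples of $\lambda_a$. Their length doubles at each stage until they fill $J_a$. Doubling consumes a stock of $2CK$ samples of $\lambda_c$, where $c$ is the cut at which the current strings end. The subroutine Refill makes this stock from the pools already completed inside $J_c$.

Within this computation, put

$$A(a)=\{e: J_a\subseteq J_e\subseteq J_c\},\qquad k_a=|A(a)|\le h,\qquad \theta_a=\frac{k_a}{(k_a+1)(1+\epsilon)^3}.$$

A *thread* on a dyadic interval $I\subseteq J_c$ starting at $a$ has two parts:

- a label $(e,U)$, chosen uniformly among pairs with $e\in A(a)$ and $U\in P_e$;
- a text $y\sim\lambda_e(\cdot\mid U_{e:a})$ filling $I$.

A thread $i$ with this label and text has continuation law $\nu_i=\lambda_e(\cdot\mid U_{e:a}y)$. Given the pools, the text of a thread on $J_b$ has law

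$$\rho_b=\frac1{k_bK}\sum_{e\in A(b)}\sum_{U\in P_e}\lambda_e(\cdot\mid U_{e:b}).\tag{3}$$

Since $A(c)=\{c\}$, we have $\rho_c=\lambda_c$ whatever the pools contain.

**Algorithm 1: One cycle of Stitched Lookahead**

```
 1  for every cut a, in parallel:
        P_a ← K independent samples of the first step of λ_a
 2  for s = 1, …, log₂ L:
 3      for every dyadic interval of 2^s steps (start a, midpoint c), in parallel:
 4          stock ← texts from 2C independent parallel calls Refill(J_c, K)
 5          score the stock under λ_c and under λ_a(·|U) for all U in P_a
 6          extend each U in P_a across J_c by Draw(λ_a(·|U), λ_c, 1/C)
 7  y ← the ⊥-free part of the first string of P_0
 8  if y does not fill the window:
        append a token from p(·|xy) conditioned on failing the test,
        then decode from p to the end of that step
 9  commit y

    Refill(I, N):                       (I has start a and midpoint b)
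10  if I is one step: return N independent threads, decoded directly
11  in parallel:  Left  ← Refill(left half of I, N + K)
                  stock ← texts from Refill(J_b, ⌈(1+ε)N/θ_a⌉)
12  score the stock under ρ_b and under ν_i for all i in Left
13  repeat N times:
14      ν ← average of ν_i over Left;   Z ← Draw(ν, ρ_b, θ_a)
15      choose i in Left with probability proportional to ν_i(Z)
16      output thread i extended by Z, and remove i from Left
```

Lines 14–15 remove the loss at each level. A single left half may accept only a $1/C$ fraction of the stock. The population of left halves accepts almost a $k_a/(k_a+1)$ fraction, because $\rho_b$ was built to match its demand. Each accepted right half then chooses its partner by Bayes' rule. The factors $k_a/(k_a+1)$ telescope down the tree.

### 3.2 Theoretical Speedup Analysis

**Theorem 1 (Polylogarithmic depth, near-linear work).** *For every target, all draft lists and every integer $C\ge1$, Algorithm 1 is lossless. It commits the whole window with probability at least $\Pr[\mathcal I(X)\le\log C]$. It uses*

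$$O\big((T+\log L)\log L\big)\ \text{expected rounds}\quad\text{and}\quad O\big(LT\,WC^3\log^{13}(LTC)\big)\ \text{queries}.$$

Exactness and both cost bounds hold without assumptions. Poor drafts only shorten the committed text. If the cut information is at most $\log C$ with probability $1/2$ from every starting context, then taking $n\le L<2n$ generates $n$ steps in at most two cycles on average.

For long outputs and moderate budgets, a two-level scheme has a better dependence on $C$ and $W$. It also needs only the terms of (1) with $a=0$. Let $E_C$ be the event that

$$p(X_{b:r}\mid xX_{0:b})\le C\mu_b(X_{b:r})\qquad\text{for all cuts } b \text{ and positions } r>b.$$

This event holds if $\mathcal I(X)\le\log C$. It also holds with $C=W$ if, at each cut, some draft has the same continuation law as the true prefix.

**Theorem 2 (Work linear in $C+W$).** *There is a lossless cycle that commits the whole window with probability at least $\Pr[E_C]-1/10$. It uses $O(\sqrt L\,(T+\log W))$ rounds and $O(LT(C+W)\log^4(LCW))$ expected queries.*

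The proofs are in Appendices A.1 and A.2.

### 3.3 Optimal Speedup under Concurrency Constraints

The lower bound grants the algorithm an *ideal judge*, which reports at no cost whether two contexts of equal length have the same continuation law. It also asks only for one designated token of the output, the *answer*.

**Theorem 3 (Lower bound).** *For all integers $N\ge8$ and $\ell,n,T\ge1$, there are a fixed drafter and a distribution over deterministic targets with $N$ tokens such that the following hold.*

1. *Windows of at most $\ell$ steps have $\mathcal I=0$ with $W=1$. Longer windows have $\mathcal I\le\log N$ with $W=N$.*
2. *Any algorithm with an ideal judge that finds the answer of the $n$-step output with probability at least $1/2$ uses, in expectation, at least*

$$\frac{nT}{3\ell\,(1+4M/N)}\quad\text{passes}.$$

Let $B\ge3$ be a nondecreasing function on the positive integers. A target and drafter have *profile $B$* if, from every committed context and for every window length $L$,

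$$W\le e^{B(L)}\qquad\text{and}\qquad\Pr[\mathcal I(X)\le B(L)]\ge\tfrac12 .$$

The probability is over $X$ and the drafts. Let $S^*(M)$ be the best speedup on $n$ steps that one lossless algorithm can guarantee for all pairs with profile $B$. Define

$$\Phi(m)=\max\big(\{1\}\cup\{\ell\in\mathbb N:\ \ell e^{B(\ell)}\le m\}\big).$$

**Theorem 4 (Scaling law).** *Let $M\ge\max(2,T)$ and $n\ge M^2$. With absolute implied constants,*

$$\Omega\!\left(\frac{\Phi(M^{1/5})}{\log^2\!\big(2\Phi(M^{1/5})\big)}\right)\le S^*(M)\le O\big(\Phi(M^2)\big).$$

*If $B$ is constant and $e^B\le M$, then*

$$\Omega\big(Me^{-B}/\log^4M\big)\le S^*(M)\le O\big(Me^{-B}\big).$$

*Both upper bounds also hold for the judge-assisted algorithms of Theorem 3.*

Table 1 follows by evaluating $\Phi$. The proofs are in Appendices A.3 and A.4.

## 4 Examples

We report no experiments. Instead we bound the cut information in several settings. Since $\mu_a(\cdot\mid y)$ is a mixture of the laws $p(\cdot\mid dy)$, we have the criterion

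$$p(z\mid xy)\le C\mu_b(z)\ \text{ for all cuts } b,\ y\in V^b,\ z\text{ in the window}\quad\Longrightarrow\quad\mathcal I\le\log C.\tag{4}$$

**Two Meanings.** Let $T=1$, and let each token have a wording and one of two meanings. Suppose the next-token law depends only on the position and the previous meaning, and gives each meaning probability at most $2/3$. Take two constant drafts, one per meaning, in a wording the target never uses.

Token-level SD accepts nothing from these drafts. Any tree of $M$ nodes chosen independently of the target's randomness contains the next $j$ meanings with probability at most $M(2/3)^j$. So multi-branch Lookahead Reasoning gains $O(\log M)$ expected steps per cycle, even when meanings are compared perfectly. Yet (4) holds with $C=2$, and Theorem 1 gives $n$ steps in $O(\log^2n)$ expected passes with $M=\tilde O(n)$.

**Fading Memory.** Suppose $p(v\mid u)\le e^{\delta_k}p(v\mid u')$ whenever $u$ and $u'$ have equal length and share their last $k$ tokens. Then (4) gives $\mathcal I\le\sum_{0\le k<LT}\delta_k$ for a single arbitrary draft. No draft model is needed.

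**Hidden States and Mutual Information.** Call a drafter *faithful* if the drafts in each $D_b$ are independent, and each $p(\cdot\mid d)$ is distributed as $p(\cdot\mid xX_{0:b})$. Such drafts behave like paraphrases of independent target runs. Let $m_b$ be the law of $X_{b:LT}$, and set

$$\iota_b=\log\frac{p(X_{b:LT}\mid xX_{0:b})}{\mu_b(X_{b:LT})},\qquad \mathrm{pmi}_b=\log\frac{p(X_{b:LT}\mid xX_{0:b})}{m_b(X_{b:LT})}.$$

The mean of $\mathrm{pmi}_b$ is the mutual information between the two sides of cut $b$.

**Proposition 5.** *Let $0<\delta<1$ and $B\ge0$.*

*(a) Suppose $p(z\mid xy)=\sum_s\pi_b(s\mid xy)\,Q_{b,s}(z)$ for all $y\in V^b$, where $\pi_b(\cdot\mid xy)$ is a distribution on hidden states and each $Q_{b,s}$ is a law on strings. Suppose the drafts in each list are i.i.d. with $\mathbb E\,\pi_b(s\mid d)\ge\alpha$ for all $s$. If $W\ge\frac8\alpha\log\frac L{\alpha\delta}$, then $\mathcal I\le\log(2/\alpha)$ with probability at least $1-\delta$.*

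*(b) For any drafts,*

$$\Pr\big[\mathcal I>B+\log(2L^3/\delta^2)\big]\le\Pr[\max_b\iota_b>B]+\delta.$$

*(c) For a faithful drafter with $W\ge8e^B(L/\delta)\log(L/\delta)$,*

$$\Pr\big[\max_b\iota_b>B+\log(2L/\delta)\big]\le\Pr[\max_b\mathrm{pmi}_b>B]+2\delta.$$

In (a), the algorithm never sees the hidden states. By (b) and (c), a bound on pointwise mutual information that holds with probability $0.9$ gives a faithful drafter the same profile up to an additive $O(\log L)$. Power-law growth of mutual information has been proposed for natural language [20, 21]. Its pointwise analogue corresponds to the second row of Table 1.

## 5 Related Work

**Speculative Decoding.** Lossless SD is due to [2, 3]. Pankratov and Alistarh [4] prove the logarithmic limit for deterministic draft trees under an i.i.d. model of next-token laws. Pan [9] studies cross-entropy rates for draft trees, and Zeng and Zanette [10] improve trees by revealing the sampling randomness to the drafter. Our algorithms escape tree limits because they reuse text that the target generated from incorrect prefixes. The backward scan in Lemma 2 adapts block verification [8].

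**LLM Reasoning.** Running the target in parallel from drafted step prefixes is the idea of [1]. That work and other semantic methods [11, 12, 13] keep draft text approved by a model-based verifier. They do not reproduce the target distribution exactly.

**Parallel Sampling.** Anari, Gao and Rubinstein [5] and Anari et al. [6] obtain $\tilde O(n^{2/3})$ and $\tilde O(\sqrt n)$ rounds with an oracle that conditions on arbitrary sets of positions. They note that prefix queries alone allow no significant speedup in general. Parallel simulation of machines and chains with a small explicit state space is classical [14, 15].

The closest construction to ours is de-sequentialized Monte Carlo [7], which builds on [16] and stitches particle populations along a binary tree for Markov state-space models. Its output is approximate. With $N$ particles and normalized weights at most $C$, its error bound is $O(L^{2+\log_2C}/\sqrt N)$. Ding and Gandy [17] adapt the laws at the tree nodes using a preliminary sequential run. Those works treat smoothing, whereas we treat forward sampling. For that problem, Theorem 1 is exact, drops the Markov assumption, and uses populations of size $\tilde O(C)$ in each merge.

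Serving many laws from one stock is also the idea behind soft local times [18]. Theorem 3 uses pointer chasing [23]. Proposition 5(c) is a soft-covering argument [22], and past–future mutual information is the predictive information of [19].

## 6 Limitation and Conclusion

Semantic drafts can make lossless speculation scale linearly with hardware. In the worst case, the attainable speedup is set by the information that crosses a step boundary, and an ideal judge does not change the law.

Several limitations remain. Theorem 1 pays $e^{4B}$ where the lower bound requires $e^B$, and its logarithmic factors are large. Theorem 2 closes the first gap only at depth about $\sqrt L$. The lower bound is a worst-case statement whose vocabulary has size about $e^B$. We also ignore drafting time, memory traffic and the cost of reading the drafts. Finally, we have not measured the cut information of real reasoning models, and it may be large. Training drafters to reduce it is a natural next step.

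## Appendix A: Detailed Speedup Analysis

We use two standard facts throughout.

- *Ville's inequality.* A nonnegative supermartingale starting at $1$ ever reaches $t$ with probability at most $1/t$. It applies to the ratio $\nu(z)/\mu(z)$ along the prefixes of a sample of $\mu$.
- *Chernoff's bound.* A sum of independent $[0,w]$-valued variables with total mean $m$ is below $(1-\delta)m$ with probability at most $e^{-\delta^2m/(2w)}$.

Lemmas 1–3 are proved in A.6.

### A.1 Proof of Theorem 1

Consider a call of Refill on an interval $I$ with start $a$ and midpoint $b$. A dyadic interval that strictly contains $J_b$ contains $I$. An interval $J_e$ that contains $I$ contains $J_a$. Therefore

$$A(b)=A(a)\cup\{b\},\qquad k_b=k_a+1.\tag{5}$$

**Step 1: Given the pools, $\mathrm{Refill}(I,N)$ returns $N$ independent threads on $I$.**

We use induction on the length of $I$. The case of one step is immediate. Otherwise Left consists of independent threads, and the stock is an independent i.i.d. sample of $\rho_b$.

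Condition on the threads in Left and on all earlier iterations, and suppose $j$ threads remain. The unused stock is still i.i.d., because each decision depends only on stock strings already consumed. By Lemma 2, lines 14–15 produce the pair $(i,Z)$ with probability

$$\nu(Z)\cdot\frac{\nu_i(Z)}{j\,\nu(Z)}=\frac{\nu_i(Z)}j.$$

So the indices are removed in uniformly random order, independently of the threads. Each removed thread is extended independently by its own continuation law. This proves the claim.

The argument also shows that at any fixed iteration, given the pools alone, the remaining threads are i.i.d. There are always more than $K$ of them.

**Step 2: The cycle is lossless and makes the claimed progress.**

At stage $s$, each $J_e\subseteq J_c$ has at most $2^{s-1}$ steps, so its pool is complete. By Step 1 and $\rho_c=\lambda_c$, the stock in line 4 is an i.i.d. sample of $\lambda_c$, conditionally on all earlier stages. Different intervals use independent randomness. By Lemma 2, line 6 extends the pool strings independently with their correct conditional laws.

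By induction on $s$, all pool strings are mutually independent, and those in $P_a$ follow $\lambda_a$ on their current interval.

At the end, the first string of $P_0$ has law $\lambda_0$. Line 8 restores the token that was replaced by the first $\bot$, with its correct conditional law. Hence the committed text is distributed as $X$, stopped at the end of the first step in which the test fails, or at the end of the window. This is a stopping time. If $\mathcal I(X)\le\log C$, the test never fails.

**Step 3: Every call of Refill has $N\le e^4h^2K$.**

Track the ratio $N/k_a$, which equals $K$ in the top call. Passing to the left half increases it by at most $K$. By (5) and the choice of $\theta_a$, passing to the right half multiplies it by $(1+\epsilon)^4$ and adds at most $1$.

The recursion has depth less than $h$. Thus $N/k_a\le(1+\epsilon)^{4h}hK\le e^4hK$, and $k_a\le h$ gives the claim.

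**Step 4: Each draw is slow with probability at most $4CLTe^{-\Lambda}$.**

We first bound the chance of running out of stock. Acceptances are independent Bernoulli trials. In Refill, the stock supplies at least $(1+\epsilon)N$ acceptances in expectation, and $N\ge K$. By Chernoff's bound it runs out with probability at most $e^{-\epsilon^2K/4}\le e^{-\Lambda}$.

In line 6 the corresponding bound is $e^{-K/4}$. By Lemma 1, a draw in line 6 cannot be slow for any other reason.

Now fix one iteration of line 14, and write $k=k_a$. Fix a nonempty $\bot$-free string $z$ that starts at $b$ and lies in $J_b$, and let $u=\lambda_b(z)$. Lemma 1 gives $\nu(z)\le Cu$, so we may assume $u>0$. For $e\in A(a)$ and $U\sim\lambda_e$, define

$$g_e(U)=\lambda_e(z\mid U_{e:b}),\qquad f_e(U)=\mathbb E\big[g_e(U)\mid U_{e:a}\big].$$

Both lie in $[0,Cu]$ by Lemma 1. Put

$$F=\frac1K\sum_{e\in A(a)}\sum_{U\in P_e}f_e(U),\qquad G=\frac1K\sum_{e\in A(a)}\sum_{U\in P_e}g_e(U).$$

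We have three facts.

- By Step 2, each of $F$ and $G$ is a sum of independent terms in $[0,Cu/K]$. They have the same mean $m$.
- By Step 1, given the pools, $k\nu(z)$ is a sum of independent terms in $[0,hCu/K]$ with total mean $F$.
- By (3) and (5), $(k+1)\rho_b(z)=G+u$.

Apply Lemma 3 three times, with $w=hCu/K$ and $t=u/3$. Except with probability $3e^{-K/(6h^2C)}\le3e^{-\Lambda}$,

$$k\nu(z)\le(1+\epsilon)F+\tfrac u3,\qquad F\le(1+\epsilon)m+\tfrac u3,\qquad m\le(1+\epsilon)G+\tfrac u3.$$

These give $k\nu(z)\le(1+\epsilon)^3(G+u)$, which is $\theta_a\nu(z)\le\rho_b(z)$.

There are exponentially many strings $z$, so we weight them by their chance of being drawn. Given the pools and the remaining threads, $Z$ has law $\nu$. The probability that it has a violating prefix is therefore at most

$$\sum_z\mathbb E\Big[\nu(z)\,\mathbf 1\{\theta_a\nu(z)>\rho_b(z)\}\Big]\le3e^{-\Lambda}\sum_zC\lambda_b(z)\le3CLTe^{-\Lambda}.$$

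The last step uses that the strings of each length have total mass at most $1$.

**Step 5: Rounds.**

Without slow draws, a stage takes $T$ rounds for line 10, one round per recursion level, and $O(1)$ rounds to score the pools and the final stock. Lines 1 and 8 take $O(T)$ rounds. The total is $O(h(T+h))$.

By Step 3 there are $O(CLh^3K)$ draws in all. A slow draw adds at most $LT$ rounds. By Step 4, the expected delay is

$$O\big(C^3L^3T^2h^5\Lambda e^{-\Lambda}\big)=O(1).$$

**Step 6: Queries.**

By Lemma 1, scoring or decoding under one capped law costs $O(hW)$ queries per token. Line 12 scores $O(h^2K)$ strings under $O(h^2K)$ such laws, including the at most $hK$ components of $\rho_b$. This costs $O(h^5K^2W)$ per position of $I$. The same bound covers line 10, and it covers the sequential decoding even if every draw is slow.

There are at most $h$ recursion levels, $2C$ copies and $h$ stages. The total is

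$$O(LT\,CWK^2h^7)=O(LT\,WC^3h^{11}\Lambda^2).$$

Lines 5–6 cost $O(CK^2hW)$ per position per stage, and the remaining operations cost less. ∎

### A.2 Proof of Theorem 2

Let $\Gamma=\log(20L)$, $\theta=1/((\Gamma+1)C)$ and $N=\lceil\Gamma/\theta\rceil$. Split the window into $\Theta(\sqrt L)$ segments of $\Theta(\sqrt L)$ steps.

For a segment starting at $b$, create $N$ independent candidates. Each has a uniformly random ordering $d_1,\dots,d_W$ of $D_b$, a string $Z\sim p(\cdot\mid d_1)$ filling the segment, and a uniform $\xi\in[0,1]$. All candidates of all segments are decoded together in $O(T\sqrt L)$ rounds.

We then process the segments in order. Let $\nu$ be the target's continuation law after the text committed so far, and let $\mu=\mu_b$. The current candidates are independent of $\nu$.

**Step 1: An exact selection rule.**

Call $z$ *safe* if all its prefixes $z'$ satisfy $0<\nu(z')\le C\mu(z')$. For a safe $z$ shorter than the segment, let $\eta(z)$ be the probability under $\nu(\cdot\mid z)$ that the next token makes it unsafe. Call a safe $z$ *live* if the sum of $\eta$ over its proper prefixes is at most $\Gamma$. The live strings are closed under prefixes and include the empty string.

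For live $z$, let $s(z)$ be the probability under $\nu$, given the prefix $z$, that $z$ is the longest live prefix. If $z$ has a live child, then all its safe children are live, so $s(z)=\eta(z)$. Hence $s$ sums to at most $\Gamma+1$ over the live prefixes of any string. It follows that

$$a(Z):=\sum_{z\text{ live prefix of }Z}\theta\,s(z)\frac{\nu(z)}{\mu(z)}\le\frac1C\max_{z\text{ live prefix of }Z}\frac{\nu(z)}{\mu(z)}\le1.\tag{6}$$

Accept a candidate if $\xi\le a(Z)$, and then select a prefix $z$ in proportion to its term in the sum. Since $Z\sim\mu$, a candidate selects $z$ with probability $\theta\nu(z)s(z)$. So it is accepted with probability $\theta$, and an accepted candidate yields the longest live prefix of a sample of $\nu$.

Use the first accepted candidate. There are three cases.

- If $z$ fills the segment, commit it and continue.
- If $z$ is shorter, append a token from $\nu(\cdot\mid z)$ conditioned on the result not being live. Finish the step by ordinary decoding, commit, and end the cycle.
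- If no candidate is accepted, end the cycle. This has probability $(1-\theta)^N\le e^{-\Gamma}$, whatever the past.

The cycle thus commits a target sample cut off at a randomized stopping time.

**Step 2: Progress.**

Along a sample of $\nu$, the process

$$\mathbf 1\{z\text{ is safe}\}\,\exp\Big(\sum_{z'\text{ proper prefix of }z}\eta(z')\Big)$$

is a supermartingale, because $(1-\eta)e^\eta\le1$. So a full segment is safe but not live with probability at most $e^{-\Gamma}$. On $E_C$ every segment is safe. The whole window is therefore committed with probability at least $\Pr[E_C]-2Le^{-\Gamma}=\Pr[E_C]-1/10$.

**Step 3: Most candidates can be rejected cheaply.**

Computing $a(Z)$ requires scoring $Z$ under all $W$ drafts. We first score it under $\nu$, and then under $d_1,\dots,d_k$ for $k=1,2,4,\dots$, ending at $W$. Let

$$\mu^{(k)}=\frac1k\sum_{i\le k}p(\cdot\mid d_i).$$

Since $\mu\ge(k/W)\mu^{(k)}$, inequality (6) shows that acceptance requires

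$$\xi\le\frac W{Ck}\max_{z\text{ prefix of }Z}\frac{\nu(z)}{\mu^{(k)}(z)}.$$

We discard the candidate as soon as this fails, which changes no decision.

Given the unordered set of the first $k$ draft indices, $Z$ has law $\mu^{(k)}$. By Ville's inequality, the candidate survives the check at $k$ with probability at most

$$\int_0^1\min\Big\{1,\frac W{Ck\xi}\Big\}\,d\xi\le\frac W{Ck}(1+\log C).$$

Surviving costs at most $k$ further scorings before the next check. So a candidate is scored $O\big(1+(W/C)\log(2C)\log(2W)\big)$ times in expectation. Multiplying by $N=O(C\log^2L)$ and by the $LT$ positions gives the query bound.

All candidates of a segment are checked in parallel, in $O(\log(2W))$ rounds. This gives the round bound. ∎

### A.3 Proof of Theorem 3

**Step 1: The instance.**

Let $V=\{1,\dots,N\}$, and let $\sigma_1,\sigma_2,\dots$ be independent uniform permutations of $V$. The *work positions* are all positions in steps $1,\ell+1,2\ell+1,\dots$.

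At the $j$-th work position, the target emits $\sigma_j(v)$, where $v$ is the context's token at the previous work position. For $j=1$ we take $v=1$. At all other positions it emits $1$.

The true work tokens are thus $v_j=\sigma_j(v_{j-1})$, with $v_0=1$. The answer is $v_m$, where $m=T\lceil n/\ell\rceil$. Two contexts of equal length have the same continuation law exactly when they agree at their last work position, if they have one. The judge therefore reveals nothing about the permutations.

For $L\le\ell$, let the single draft at cut $b$ be $x$ followed by $b$ ones. The window contains at most one work step, whose input is determined by $x$. So all contexts extending $x$ to a given cut have the same law on the rest of the window, and $\mathcal I=0$.

For $L>\ell$, let $D_b=\{xv^b:v\in V\}$. Every context extending $x$ to cut $b$ has the same continuation law as one of these. Hence (4) gives $\mathcal I\le\log N$.

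**Step 2: Each pass finds few links.**

A query reveals at most one value $\sigma_j(v)$. After each pass, we also reveal in full any permutation of which more than $N/2$ values are known. Given the transcript, the permutations are independent and uniform among those consistent with it. Call the entry $\sigma_j(v_{j-1})$ the $j$-th *link*, for $j\le m$.

Suppose link $i$ is the first unrevealed one. Then $v_{i-1}$ is known, and $v_i$ is uniform on at least $N/2$ values. For $j\ge i$, the token $v_j$ is the image of $v_i$ under a permutation independent of it. Therefore

$$\Pr[v_j=v\mid\text{transcript}]\le2/N\qquad\text{for all } v\in V,\ j\ge i.\tag{7}$$

A query to $\sigma_j$ with $j>i$ thus hits a link with probability at most $2/N$. The queries of one pass reveal at most $1+2M/N$ new links in expectation.

Over $R$ passes, at most $2MR/N$ permutations are revealed in full, and each contains at most one link. The expected number of revealed links is therefore at most $(1+4M/N)\,\mathbb ER$.

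**Step 3: All links are needed.**

If some link is unrevealed at the end, (7) shows that the answer is correct with conditional probability at most $1/4$. Success probability $1/2$ therefore requires all $m$ links to be revealed with probability at least $1/3$. Hence

$$(1+4M/N)\,\mathbb ER\ge m/3\ge nT/(3\ell).\qquad∎$$

### A.4 Proof of Theorem 4

Suppose each cycle commits its whole window with conditional probability bounded below by a constant. Then $n$ steps need $O(\lceil n/L\rceil)$ cycles in expectation. Our cost bounds hold conditionally on the past, so the expected total cost is at most this number times the bound per cycle.

**General profile, lower bound on $S^*$.** Let $L$ be the largest power of two not exceeding $\Phi(M^{1/5})$. If $L=1$, use ordinary decoding.

Otherwise apply Theorem 1 with $C=\lceil e^{B(L)}\rceil$. Then $LWC^3=O(M^{4/5})$. Since $T\le M$, a cycle makes $O(TM^{4/5}\log^{13}M)=O(TM)$ queries. It therefore takes $O(T\log^2L)$ expected passes, and the speedup is $\Omega(L/\log^2L)$.

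**General profile, upper bound.** Let $\ell=\Phi(M^2)+1$, so that $\ell e^{B(\ell)}>M^2$.

If $\ell\le M$, take $N=\lfloor e^{B(\ell)}\rfloor\ge\max(M,8)$. The instances of Theorem 3 have profile $B$, and on at least one of them the speedup is at most $15\ell$.

If $\ell>M$, apply Theorem 3 with spacing $1$ and $N=8$. This bounds the speedup by $3(1+M/2)\le5\ell$.

**Constant profile.** Apply Theorem 2 with $C=\lceil e^B\rceil$ and $M^2\le L<2M^2$. A cycle succeeds with probability at least $2/5$. Its expected number of passes is

$$O\big(M(T+B)+LTe^B\log^4(M)/M\big)=O\big(LTe^B\log^4(M)/M\big).$$

This gives the lower bound. Theorem 3 with $\ell=1$ and $N=\lfloor e^B\rfloor$ gives the upper bound. ∎

### A.5 Proof of Proposition 5

**(a)** Each cut has at most $1/\alpha$ hidden states. By Chernoff's bound, the average of $\pi_b(s\mid d)$ over $D_b$ is below $\alpha/2$ with probability at most $e^{-\alpha W/8}\le\alpha\delta/L$. With probability at least $1-\delta$, this happens for no pair $(b,s)$. In that case

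$$p(z\mid xy)\le\sum_sQ_{b,s}(z)\le(2/\alpha)\mu_b(z),$$

and (4) applies.

**(b)** Condition on the drafts. Each ratio in (1) equals $Y^{a,b}_r/Z^b_r$, where

$$Y^{a,b}_r=\frac{\mu_a(X_{b:r}\mid X_{a:b})}{p(X_{b:r}\mid xX_{0:b})},\qquad Z^b_r=\frac{\mu_b(X_{b:r})}{p(X_{b:r}\mid xX_{0:b})}.$$

Pairs with $\mu_a(X_{a:b})=0$ do not contribute to (1). Given $X_{0:b}$, both processes are nonnegative supermartingales in $r$ that start at $1$.

There are at most $L^2/2$ pairs $(a,b)$. By Ville's inequality, all $Y^{a,b}_r$ stay below $L^2/\delta$ except with probability $\delta/2$.

Next apply Ville's inequality from the first time $Z^b$ falls below $e^{-B}\delta/(2L)$. The probability that it does so and still ends at $e^{-\iota_b}\ge e^{-B}$ is at most $\delta/(2L)$. A union bound over $b$ completes the proof.

**(c)** Fix $b$, let $Z=X_{b:LT}$, and put $g(z)=\Pr[\mathrm{pmi}_b\le B\mid Z=z]$. Then

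$$\Pr\big[\mathrm{pmi}_b\le B,\ g(Z)<\delta/L\big]\le\delta/L.$$

Fix $z$ with $g(z)\ge\delta/L$. The variables

$$p(z\mid d)\,\mathbf 1\{p(z\mid d)\le e^Bm_b(z)\},\qquad d\in D_b,$$

are independent and lie in $[0,e^Bm_b(z)]$. By faithfulness, each has mean $m_b(z)g(z)$. Their average is at most $\mu_b(z)$.

By Chernoff's bound, $\mu_b(z)\ge m_b(z)\delta/(2L)$ except with probability $\exp(-Wg(z)/(8e^B))\le\delta/L$. When this holds at $z=Z$, we get $\iota_b\le\mathrm{pmi}_b+\log(2L/\delta)$. Since $Z$ is independent of the drafts, summing both error terms over $b$ proves the claim. ∎

### A.6 Supporting Lemmas

**Lemma 1 (Capped laws).** *Let $J_b\subsetneq J_a$, and let $y$ run from $a$ to $b$ with $\lambda_a(y)>0$. For every $\bot$-free $z$ that starts at $b$ and lies in $J_b$,*

$$\lambda_a(z\mid y)\le C\lambda_b(z).$$

*The next-symbol distributions of $\lambda_a$ along a given string can be computed in one round with at most $hW$ queries per token.*

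*Proof.* For $\bot$-free $w$, we have $\lambda_a(w)=\mu_a(w)\,\mathbf 1\{w\text{ passes}\}$. The inequality is trivial if $z$ is empty, if $y$ contains $\bot$, or if $yz$ fails the test.

Otherwise $y$ and $z$ both pass, since their constraints are among those of $yz$. Then (2) with $e=a$ gives

$$\lambda_a(z\mid y)=\mu_a(z\mid y)\le C\mu_b(z)=C\lambda_b(z).$$

For the cost, the test at position $r$ needs next-token distributions only from those $\mu_e$ with $r\in J_e$, along with values obtained at earlier positions. There are at most $h$ such cuts $e$, and each needs $W$ queries. All the queried contexts are determined by the string. ∎

**Lemma 2 (Draw).** *Let $\nu,\rho$ be laws on strings of a fixed length over $V\cup\{\bot\}$, with $\bot$ absorbing, and let $0<\theta\le1$. There is a trial that, given $Z\sim\rho$, accepts and returns $w$ with probability exactly $\theta\nu(w)$, and otherwise rejects. It uses only the next-symbol distributions of $\nu$ and $\rho$ along $Z$, unless $w$ has a $\bot$-free prefix $z$ with $\theta\nu(z)>\rho(z)$.*

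*Let Draw run trials on unused stock strings until one accepts, and decode from $\nu$ directly if the stock runs out. Then its output has law $\nu$ and is independent of the number of strings consumed.*

*Proof.* Call $z$ *good* if it is $\bot$-free and all its prefixes $z'$ satisfy $\theta\nu(z')\le\rho(z')$. The empty string is good. Put

$$f(z)=\theta\nu(z)\,\mathbf 1\{z\text{ is good}\},\qquad f^+(z)=\sum_{v\in V}f(zv),$$

with $f^+(z)=0$ at full length. For good $z$ we have $f^+(z)\le f(z)\le\rho(z)$.

The trial visits the good prefixes of $Z$ from longest to shortest. It halts at a visited $z$ with probability

$$\frac{f(z)-f^+(z)}{\rho(z)-f^+(z)},$$

where $0/0=0$. It rejects if it never halts.

We claim that the trial halts at $z$ or at an extension of $z$ with probability $f(z)$. This is clear if $z$ is not good. For good $z$, use downward induction on length. The trial halts at a proper extension with probability $f^+(z)$. So it visits $z$ with probability $\rho(z)-f^+(z)$, and halts there with probability $f(z)-f^+(z)$. This proves the claim.

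The quantity $f(z)-f^+(z)$ is $\theta$ times the probability that $z$ is the longest good prefix of a sample of $\nu$. We complete $z$ by the corresponding conditional law. If $z$ has full length, return it. Otherwise choose $v\in V\cup\{\bot\}$ with probability proportional to $\nu(zv)\,\mathbf 1\{zv\text{ is not good}\}$, and decode the rest from $\nu$. The result is $w$ with probability $\theta\nu(w)$.

If $v=\bot$, the rest needs no queries. If $v\in V$, then $zv$ is a violating prefix as in the statement. The claim about Draw follows because every trial accepts with the same probability, and every way of finishing returns a sample of $\nu$. ∎

**Lemma 3 (Concentration).** *Let $Y$ be a sum of independent $[0,w]$-valued variables with $\mathbb EY=m$. For $0<\epsilon\le1$ and $t>0$, each of the events*

$$Y>(1+\epsilon)m+t\qquad\text{and}\qquad m>(1+\epsilon)Y+t$$

*has probability at most $e^{-\epsilon t/(2w)}$.*

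*Proof.* For every real $s$, convexity gives $\mathbb Ee^{sY/w}\le\exp((e^s-1)m/w)$.

For the first event, apply Markov's inequality with $s=\epsilon$ and use $e^\epsilon-1\le\epsilon(1+\epsilon)$. This gives the bound $e^{-\epsilon t/w}$.

For the second, take $s=-\epsilon$ and use $1-e^{-\epsilon}\ge\epsilon/(1+\epsilon)$. This gives the bound $e^{-\epsilon t/((1+\epsilon)w)}$. ∎
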